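\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{\textbf{One Inequality for Both Edges: A Short Proof of\\ Generalization and Non-Robustness in ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett and Srebro proved that, on Gaussian clusters with nearly orthogonal means, every KKT point of the maximum-margin problem for two-layer ReLU networks generalizes well and yet is fooled by a small universal perturbation. We give a short, self-contained proof of both statements, under the original hypotheses and with explicit constants. The proof rests on one two-sided bound for a single neuron on a single cluster, which holds whatever the signs of the neuron and the label. Summing this bound gives generalization, and shifting it along the perturbation gives non-robustness.
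\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the optimization method decides which fit is returned. This preference, known as \emph{implicit bias}, is a leading explanation for the good test performance of such networks \cite{Var23}. Trained networks are also easy to fool with small changes to their inputs \cite{Sze14}, and one may ask whether the same bias is responsible.

Frei, Vardi, Bartlett and Srebro \cite{FVBS23} established both effects in one model. Their data come from $k$ Gaussian clusters in $\reals^d$ with nearly orthogonal means of norm $\sqrt d$. They showed that $k\ln^2 d$ samples suffice for every KKT point of the maximum-margin problem, at any width, to have small test error. When the labels are roughly balanced, they also showed that a perturbation of norm $O(\sqrt{d/k})$ reverses the predictions of all these networks, although some other network withstands perturbations of order $\sqrt d$.

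In this work, we give a much shorter proof of their result. It has one probabilistic lemma and two deterministic ones, where the original has twenty-two lemmas. Part of this saving comes from merging routine concentration estimates. The substantive simplifications are the following:
\begin{itemize}
\item \textbf{Generalization.} We show that on each cluster a neuron satisfies the same two-sided bound with its ReLU as without it (Lemma~\ref{lem:neuron}). The network can then be analyzed as if it were linear, and one average over the clusters bounds the dual variables. This replaces an extremal argument by contradiction, with its case analysis, and three further expansions of the network output \cite[Lemmas A.10--A.12 and D.2]{FVBS23}.
\item \textbf{Non-robustness.} The original attack has two stages. The first switches on all neurons of the opposite sign, which requires a bound on how negative their inputs can be. The second pushes the output across zero \cite[Lemmas D.3 and D.6--D.8]{FVBS23}. We bound the output at the perturbed point in one step, without determining which neurons are active there.
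\end{itemize}

After reviewing related work, we set up the problem in Section~\ref{sec:prelim}. Sections~\ref{sec:gen} and~\ref{sec:rob} give the theorems and the ideas behind them, and Section~\ref{sec:disc} is a brief discussion. The appendix contains the complete proofs, which invoke no result of \cite{FVBS23}.

\subsection*{Related work}

\paragraph{Implicit bias in neural networks.}
The link between gradient flow on homogeneous networks and KKT points is due to Lyu and Li \cite{LL20} and Ji and Telgarsky \cite{JT20}. For nearly orthogonal training points, upper and lower bounds on the dual variables were obtained by Vardi, Yehudai and Shamir \cite{VYS22} for ReLU networks, and by Frei et al.\ \cite{FVBSH23} for leaky ReLU networks. The analysis of \cite{FVBS23} carries this approach over to clusters by adding up the weighted multipliers within each cluster.

We work with the same sums, which we call masses, and we bound them from below as in \cite[Lemma A.11]{FVBS23}. The fact that a positive subgradient forces a non-negative input is also used there, in one case of Lemma A.10. Our contribution is to turn this fact into a bound on the output of every neuron, at training and test points alike.

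\paragraph{Non-robustness of trained networks.}
The attack along the label-weighted sum of the data comes from \cite{VYS22}, and its version for cluster means from \cite{FVBS23}. We take from these works the observation that each neuron responds to this direction in proportion to its total mass \cite[Lemma D.4]{FVBS23}, and the construction of the robust network.

Later work describes particular solutions in more detail. Min and Vidal \cite{MV24} analyzed an explicit network whose neurons average the cluster means of each class, and conjectured that gradient flow finds it from small initialization. Li, Pan, Lyu and Li \cite{LPLL25} proved such feature averaging for gradient descent, assuming orthogonal means, a fixed second layer, small initialization, $d=\Omega(k^{10})$ and $n=\Omega(k^7)$ samples. These results do not cover all KKT points, and we know of no earlier proof of the theorems below other than that of \cite{FVBS23}.

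\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$ and $\phi(t)=\max\{0,t\}$, and let $\norm{\cdot}$ be the Euclidean norm. A two-layer ReLU network of width $m$, with parameters $\btheta=(\bw_j,b_j,v_j)_{j\in[m]}$, computes
\[
\cn_\btheta(\bx)=\sum_{j\in[m]}v_j\,\phi(\bw_j^\top\bx+b_j).
\]
For a training set $\cs=\{(\bx_i,y_i)\}_{i\in[n]}\subseteq\reals^d\times\{-1,1\}$, the maximum-margin problem is
\begin{equation}\label{eq:margin}
\min_\btheta\ \tfrac12\norm{\btheta}^2\qquad\text{subject to}\qquad y_i\cn_\btheta(\bx_i)\ge1\quad\text{for all }i\in[n].
\end{equation}
The next theorem explains the interest in its KKT points. Our proofs do not use it.

\begin{theorem}[\cite{LL20,JT20}]\label{thm:flow}
Run gradient flow on $\frac1n\sum_i\ell(y_i\cn_\btheta(\bx_i))$, where $\ell(t)=e^{-t}$ or $\ell(t)=\log_2(1+e^{-t})$. If this loss ever falls below $1/n$, then $\btheta(t)/\norm{\btheta(t)}$ converges to a positive multiple of a KKT point of Problem~\eqref{eq:margin}.
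\end{theorem}

KKT points are defined through the Clarke subdifferential. At such a point there are multipliers $\lambda_i\ge0$ and ReLU subgradients $\phi'_{ij}\in[0,1]$ such that, for all $i\in[n]$ and $j\in[m]$:
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item\label{K:margin} $y_i\cn_\btheta(\bx_i)\ge1$, with equality if $\lambda_i>0$;
\item\label{K:stat} $(\bw_j,b_j)=v_j\sum_{i}\lambda_i\phi'_{ij}\,y_i\,(\bx_i,1)$;
\item\label{K:active} if $\phi'_{ij}>0$, then $\bw_j^\top\bx_i+b_j\ge0$.
\end{enumerate}

The data distribution $\cd$ is specified by means $\bmu^{(1)},\dots,\bmu^{(k)}\in\reals^d$, a noise level $\sigma$, and labels $y^{(1)},\dots,y^{(k)}\in\{-1,1\}$ that are not all equal. To sample from it, draw a cluster $q\in[k]$ uniformly and independent noise $\bxi\sim\mathsf N(\mathbf 0,\sigma^2I_d)$, and return $(\bmu^{(q)}+\bxi,\,y^{(q)})$. Set
\[
p=\max_{q\ne r}|\inner{\bmu^{(q)},\bmu^{(r)}}|,\qquad
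\Delta=4\sigma\sqrt d\ln d,\qquad
D=d-\Delta+1,\qquad
\bu=\sum_{q\in[k]}y^{(q)}\bmu^{(q)}.
\]
The following two assumptions are exactly the hypotheses of \cite[Theorems 3.1 and 4.2]{FVBS23}.

\begin{assumption}\label{ass:dist}
Every mean has norm $\sqrt d$, the noise level satisfies $0<\sigma\le1$, and $k(p+\Delta+1)\le D/10$.
\end{assumption}

\begin{assumption}\label{ass:sample}
The set $\cs$ consists of $n$ independent draws from $\cd$, and $\epsilon,\delta\in(0,1)$ satisfy
\[
\delta^{-1}\le\tfrac13d^{\ln d-1},\qquad
k\ln^2d\le n\le\min\Big\{\sqrt{\tfrac\delta3}\,e^{d/32},\ \tfrac{\sqrt\delta}{3}\,d^{(\ln d)/4},\ \tfrac\epsilon4\,d^{(\ln d)/2}\Big\}.
\]
\end{assumption}

Since $k\ge2$ and $D\le d+1$, Assumption~\ref{ass:dist} gives $d\ge19$, $k\le d$ and $k(p+\Delta)\le D/10-k$. Consequently,
\begin{equation}\label{eq:numbers}
k(p+\Delta)\le\tfrac{d}{10},\qquad
p+\Delta\le\tfrac d{20},\qquad
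3d+\Delta+1\le4D,\qquad
d-k(p+\Delta)\ge\tfrac9{10}D.
\end{equation}

\section{Generalization}\label{sec:gen}

The first result is \cite[Theorem 3.1]{FVBS23}, stated here with an explicit margin on test points.

\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{ass:dist} and~\ref{ass:sample}, with probability at least $1-\delta$ over $\cs$, every KKT point $\btheta$ of Problem~\eqref{eq:margin}, of any width, satisfies
\[
\Pr_{(\bx,y)\sim\cd}\big[\,y\cn_\btheta(\bx)\ge\tfrac19\,\big]\ge1-\epsilon .
\]
In particular, its test error is at most $\epsilon$.
\end{theorem}

By Theorem~\ref{thm:flow}, this error bound applies to the limiting direction of any gradient flow trajectory whose loss falls below $1/n$.

\subsection{Proof idea}

By \ref{K:stat}, the affine function $v_j(\bw_j^\top\bx+b_j)$ is a non-negative combination of the functions $y_i(\bx_i^\top\bx+1)/D$. Let $a_{qj}$ be the total coefficient of the examples in cluster $q$, and let $e_j$ be one tenth of the average of $a_{1j},\dots,a_{kj}$. At typical points of cluster $q$, near orthogonality places the affine function, multiplied by the label, in the interval
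\[
[\,a_{qj}-e_j,\ 4a_{qj}+e_j\,].
\]
The key point is that the ReLU cannot take us out of this interval. If the interval contains $0$, then switching the neuron off is harmless. If it does not, then the input of the neuron has one sign across the cluster. That sign is positive, because the neuron has mass on the cluster and so is active somewhere on it.

Now sum over the neurons. The margin on cluster $q$ lies between $A_q-E$ and $4A_q+E$, where $A_q=\sum_ja_{qj}$ and $E$ is one tenth of the average of the $A_q$. Support vectors have margin $1$, so $A_q\le1+E$, and averaging over $q$ gives $E\le\frac19$. Feasibility then gives $A_q\ge\frac29$, so the test margin is at least $\frac19$. Appendix~\ref{app:gen} has the details.

\section{Robustness}\label{sec:rob}

The distribution admits networks that tolerate perturbations of order $\sqrt d$. We include this fact, which is \cite[Theorem 4.1]{FVBS23}, for completeness.

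\begin{theorem}\label{thm:exists}
Under Assumption~\ref{ass:dist}, for every $m\ge k$ there is a two-layer ReLU network $\cn$ of width $m$ with the following property. With probability at least $1-2d^{1-(\ln d)/2}$ over $(\bx,y)\sim\cd$, we have $y\cn(\bx')\ge1$ whenever $\norm{\bx'-\bx}\le\sqrt d/8$.
\end{theorem}

KKT points are far more fragile. The next result is \cite[Theorem 4.2]{FVBS23}, with an explicit perturbation.

\begin{theorem}\label{thm:attack}
Let Assumptions~\ref{ass:dist} and~\ref{ass:sample} hold, and suppose that each label is carried by at least $ck$ clusters, where $c>0$. The vector
\[
\bz=\frac{30}{ck}\sum_{q\in[k]}y^{(q)}\bmu^{(q)}
\qquad\text{satisfies}\qquad
\norm{\bz}\le32\sqrt{\frac{d}{c^2k}} .
\]
With probability at least $1-\delta$ over $\cs$, every KKT point $\btheta$ of Problem~\eqref{eq:margin}, of any width, satisfies
\[
\Pr_{(\bx,y)\sim\cd}\big[\,y\cn_\btheta(\bx)\ge\tfrac19\ \text{ and }\ y\cn_\btheta(\bx-y\bz)\le-1\,\big]\ge1-\epsilon .
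\]
In particular, the predictions at $\bx$ and $\bx-y\bz$ differ with probability at least $1-\epsilon$.
\end{theorem}

The vector $\bz$ is determined by $\cd$ and $c$. Up to sign, the same perturbation therefore serves for all these test points and all KKT points.

\subsection{Proof ideas}

Theorem~\ref{thm:exists} uses one neuron per cluster, with a bias that keeps it off near the other clusters (Appendix~\ref{app:exists}).

For Theorem~\ref{thm:attack}, moving from $\bx$ in the direction $-y\bu$ lowers the label times the affine function of each neuron, at a rate at least proportional to the neuron's total mass. For a neuron with $yv_j<0$, the inequality $\phi(t)\ge t$ shows that this affine expression bounds the neuron's contribution to the margin from above, whether or not the neuron is active. These neurons carry mass at least $\frac29$ on each of at least $ck$ clusters, so a step of $O(1/(ck))$ times $\bu$ makes the margin negative. We compare each perturbed neuron with the upper end of its interval, and never with its actual output at $\bx$. This is why no activation stage is needed (Appendix~\ref{app:attack}).

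\section{Discussion}\label{sec:disc}

Both effects of the implicit bias follow from the same bound on a single neuron. Its lower side gives correct classification, and its upper side gives the attack. Stationarity in the second layer is never used, so the proofs also apply when that layer is fixed.

The argument also recovers \cite[Theorem 4.1]{VYS22} under its original hypothesis, which concerns $k$ training points of norm $\sqrt d$ with $k(p+1)\le(d+1)/3$. Treat each point as its own noiseless cluster, so that $D=d+1$. The constants $4$, $10$ and $\frac9{10}$ in the definition of the cells and in \ref{P:sep} below can then be replaced by $1$, $3$ and $\frac23$. The same steps give $E\le\frac12$ and $\frac12\le B_q\le A_q\le\frac32$ in Lemma~\ref{lem:mass}. The right-hand side of \eqref{eq:attack} becomes $2-\eta ck/3$, so $\eta=9/(ck)$ suffices.

Our averaging step needs the correlations between clusters to be $O(d/k)$. It therefore does not address the conjecture of \cite{FVBS23} that the conclusions persist when the clusters are too numerous to be linearly separable.

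\appendix

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

\subsection{Properties of the sample}

Write $\bx_i=\bmu^{(q_i)}+\bxi_i$, where $q_i$ is the cluster of example $i$, and let $I^{(q)}=\{i:q_i=q\}$. Put $K_i(\bx)=(\bx_i^\top\bx+1)/D$, and define the \emph{cell} of cluster $q$ by
\[
C_q=\Big\{\bx\in\reals^d:\ 1\le K_i(\bx)\le4\ \text{ for } i\in I^{(q)},\quad |K_i(\bx)|\le\tfrac1{10k}\ \text{ for } i\notin I^{(q)}\Big\}.
\]

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, the sample has the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item\label{P:train} For every $q$, the set $I^{(q)}$ is non-empty and $\bx_i\in C_q$ for all $i\in I^{(q)}$.
\item\label{P:test} For every $q$, a fresh point from cluster $q$ lies in $C_q$ with probability at least $1-\epsilon$.
\item\label{P:sep} For every $i$, we have $y_i\bx_i^\top\bu\ge\frac9{10}D$.
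\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=d^{-(\ln d)/2}$. For $\bxi\sim\mathsf N(\mathbf 0,\sigma^2I_d)$ and any vector $\ba$ independent of $\bxi$,
\begin{equation}\label{eq:tails}
\Pr\big[\,|\ba^\top\bxi|>\sigma\norm{\ba}\ln d\,\big]\le2\tau,
\qquad
\Pr\big[\,\norm{\bxi}^2>2d\,\big]\le(2/e)^{d/2}\le e^{-d/16}.
\end{equation}
The first is the Gaussian tail bound. The second is Markov's inequality, using $\mathbb E\,e^{\norm{\bxi}^2/(4\sigma^2)}=2^{d/2}$ and $\sigma\le1$.

Consider the event that every cluster is sampled and that, for all $q$ and all $i\ne i'$,
\[
\norm{\bxi_i}^2\le2d,\qquad
|\bxi_i^\top\bmu^{(q)}|\le\Delta/4,\qquad
|\bx_i^\top\bxi_{i'}|\le\sigma\norm{\bx_i}\ln d .
\]
Since $k\le d$ and $k\le n/2$, it fails with probability at most
\[
ke^{-n/k}+ne^{-d/16}+2\tau(nk+n^2)\ \le\ d^{1-\ln d}+n^2e^{-d/16}+3n^2\tau .
\]
By Assumption~\ref{ass:sample}, each of the last three terms is at most $\delta/3$. We work on this event.

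Expanding the square gives $d-\Delta/2\le\norm{\bx_i}^2\le3d+\Delta/2$. By \eqref{eq:numbers}, we get $1\le K_i(\bx_i)\le4$ and $\norm{\bx_i}\le2\sqrt d$. Next, let $\bx=\bmu^{(q)}+\bxi$ be any point with $|\bx_i^\top\bxi|\le\sigma\norm{\bx_i}\ln d$. Then
\[
\big|\bx_i^\top\bx-\inner{\bmu^{(q_i)},\bmu^{(q)}}\big|
\le|\bxi_i^\top\bmu^{(q)}|+|\bx_i^\top\bxi|
\le\Delta/4+\Delta/2\le\Delta .
\]
Hence $1\le K_i(\bx)\le4$ if $q_i=q$, and $|K_i(\bx)|\le(p+\Delta+1)/D\le\frac1{10k}$ otherwise. This applies to $\bx=\bx_{i'}$ for all $i'\ne i$, which proves \ref{P:train}. By \eqref{eq:tails}, it applies to a fresh point for all $i$ at once with probability at least $1-2n\tau\ge1-\epsilon$, which proves \ref{P:test}. Finally, $y_i\bx_i^\top\bu\ge d-kp-k\Delta/4\ge\frac9{10}D$ by \eqref{eq:numbers}, which proves \ref{P:sep}.
\end{proof}

\subsection{Consequences of the KKT conditions}\label{app:kkt}

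Fix a sample with properties \ref{P:train}--\ref{P:sep}, and let $\btheta$ be any KKT point. Write
\[
g_j(\bx)=v_j(\bw_j^\top\bx+b_j),\qquad h_j(\bx)=v_j\,\phi(\bw_j^\top\bx+b_j)
\]
for neuron $j$ without and with its ReLU. Thus $\cn_\btheta=\sum_jh_j$, and $h_j(\bx)$ always equals either $g_j(\bx)$ or $0$. Define the \emph{mass} $a_{qj}$ of neuron $j$ on cluster $q$, and the error term $e_j$, by
\[
a_{qj}=Dv_j^2\sum_{i\in I^{(q)}}\lambda_i\phi'_{ij}\ \ge0,\qquad
e_j=\frac1{10k}\sum_{q\in[k]}a_{qj}.
\]

\begin{lemma}\label{lem:neuron}
Let $q\in[k]$, $y=y^{(q)}$ and $j\in[m]$. For every $\bx\in C_q$, both $yg_j(\bx)$ and $yh_j(\bx)$ lie in the interval $[\,a_{qj}-e_j,\ 4a_{qj}+e_j\,]$.
\end{lemma}

\begin{proof}
By \ref{K:stat},
\[
yg_j(\bx)=Dv_j^2\sum_{i}\lambda_i\phi'_{ij}\,yy_i\,K_i(\bx).
\]
For $\bx\in C_q$, the terms with $i\in I^{(q)}$ contribute between $a_{qj}$ and $4a_{qj}$, and the others contribute at most $e_j$ in absolute value. This proves the claim for $g_j$. It also proves the claim for $h_j$ if the interval contains $0$.

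If the interval does not contain $0$, then $a_{qj}>e_j\ge0$ and $yg_j>0$ on $C_q$. The input $\bw_j^\top\bx+b_j$ is therefore non-zero and of one sign on all of $C_q$. Since $a_{qj}>0$, some $i\in I^{(q)}$ has $\phi'_{ij}>0$. We have $\bx_i\in C_q$ by \ref{P:train}, so \ref{K:active} shows that this sign is positive. Thus $h_j=g_j$ on $C_q$.
\end{proof}

Now sum over the neurons. Let
\[
A_q=\sum_ja_{qj},\qquad
B_q=\sum_{j:\ y^{(q)}v_j>0}a_{qj},\qquad
E=\sum_je_j=\frac1{10k}\sum_qA_q .
\]
Lemma~\ref{lem:neuron} gives
\begin{equation}\label{eq:sandwich}
A_q-E\ \le\ y^{(q)}\cn_\btheta(\bx)\ \le\ 4B_q+E\qquad\text{for all }\bx\in C_q ,
\end{equation}
where for the upper bound we first drop the neurons with $y^{(q)}v_j\le0$, whose contributions are non-positive.

\begin{lemma}\label{lem:mass}
We have $E\le\frac19$, and $\frac29\le B_q\le A_q\le\frac{10}9$ for every $q$.
\end{lemma}

\begin{proof}
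If $A_q>0$, then some $i\in I^{(q)}$ has $\lambda_i>0$, and hence margin exactly $1$ by \ref{K:margin}. The lower bound in \eqref{eq:sandwich} at $\bx_i$ gives $A_q\le1+E$. This inequality also holds if $A_q=0$. Averaging it over $q$ gives $10E\le1+E$, so $E\le\frac19$ and $A_q\le\frac{10}9$.

By \ref{P:train}, each cell $C_q$ contains a training point, and its margin is at least $1$. The upper bound in \eqref{eq:sandwich} gives $1\le4B_q+\frac19$, so $B_q\ge\frac29$.
\end{proof}

\subsection{Completing the proof}

By \eqref{eq:sandwich} and Lemma~\ref{lem:mass}, every $\bx\in C_q$ satisfies
\begin{equation}\label{eq:clean}
y^{(q)}\cn_\btheta(\bx)\ge\tfrac29-\tfrac19=\tfrac19 .
\end{equation}
By \ref{P:test}, a test point lies in the cell of its cluster with probability at least $1-\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:exists}}\label{app:exists}

As in \cite{FVBS23}, take $\cn(\bx)=\sum_{r\in[k]}y^{(r)}\phi\big(\tfrac4d\inner{\bmu^{(r)},\bx}-2\big)$, padded with zero neurons. Let $\bx=\bmu^{(q)}+\bxi$. By \eqref{eq:tails}, with probability at least $1-2k\tau\ge1-2d^{1-(\ln d)/2}$ we have $|\inner{\bmu^{(r)},\bxi}|\le\Delta/4$ for all $r$. Since $p+\Delta\le d/20$, the input to neuron $q$ is then at least $\frac95$, and the input to each neuron $r\ne q$ is at most $-\frac95$. A perturbation of norm at most $\sqrt d/8$ changes each input by at most $\frac12$. Only neuron $q$ is active after it, and its input still exceeds $1$. \qed

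\section{Proof of Theorem~\ref{thm:attack}}\label{app:attack}

Let $\eta=30/(ck)$, so that $\bz=\eta\bu$. By \eqref{eq:numbers}, $\norm{\bu}^2\le kd+k^2p\le\frac{11}{10}kd$, which gives the bound on $\norm{\bz}$.

Keep the setting of Appendix~\ref{app:kkt}. By \ref{K:stat} and \ref{P:sep},
\[
v_j\bw_j^\top\bu=v_j^2\sum_i\lambda_i\phi'_{ij}\,y_i\bx_i^\top\bu\ \ge\ \tfrac9{10}\sum_{r\in[k]}a_{rj}.
\]
Let $\bx\in C_q$, $y=y^{(q)}$ and $\bx'=\bx-y\bz$. Since $g_j$ is affine, Lemma~\ref{lem:neuron} yields
\[
yg_j(\bx')=yg_j(\bx)-\eta\,v_j\bw_j^\top\bu\ \le\ 4a_{qj}+e_j-\tfrac9{10}\eta\sum_{r}a_{rj}.
\]
If $yv_j<0$, the same bound holds for $yh_j(\bx')$, because $\phi(t)\ge t$. For any other neuron, $yh_j(\bx')$ equals $0$ or $yg_j(\bx')$, so it is at most $4a_{qj}+e_j$. The neurons with $yv_j<0$ carry mass $B_r\ge\frac29$ on every cluster $r$ with label $-y$, and there are at least $ck$ such clusters. Summing over $j$ and using Lemma~\ref{lem:mass}, we obtain
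\begin{equation}\label{eq:attack}
y\cn_\btheta(\bx')\ \le\ 4A_q+E-\tfrac9{10}\eta\cdot\tfrac29ck\ \le\ \frac{41}9-\frac{\eta ck}5 .
\end{equation}
The right-hand side equals $\frac{41}9-6<-1$. Together with \eqref{eq:clean}, this proves both required inequalities at every point of $C_q$. By \ref{P:test}, they hold for a test point with probability at least $1-\epsilon$. \qed

\end{document}
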